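\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\KL}{KL}
\newcommand{\F}{\mathbb F_p}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ent}{\mathbb H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fn}{\mathfrak n}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]

\begin{document}

\title{\bf Random Sign Toeplitz Matrices Are Rarely Singular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian random Toeplitz matrix is nonsingular with probability $1$, but the usual argument gives nothing when the entries are random signs. We prove that an $n\times n$ Toeplitz matrix with independent random signs on its $2n-1$ diagonals is singular with probability at most $C_\epsilon\exp(-n^{1/5-\epsilon})$, for every $\epsilon>0$. The bound extends to every fixed nonconstant distribution that is integer valued or finitely supported, to Hankel and symmetric Toeplitz matrices, and to their sums with any integer matrix of the same structure. We deduce it from a universality theorem modulo odd primes $p\le\exp(n^{1/2-\epsilon})$: if the diagonals are independent and the probability of each residue is bounded away from $1$, then the nullity has asymptotically the same law as for uniformly distributed entries. The proof follows the entropy of a random walk on polynomial lattices. We do not estimate condition numbers.
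\end{abstract}


\section{Introduction}

Square matrices filled with independent random signs are nonsingular with a probability near $1$ \cite{K67}, \cite{KKS95}, \cite{T20}, and so are the symmetric ones \cite{CTV06}. Those matrices contain order $n^2$ random bits. We prove the same property for Toeplitz matrices, which contain only $2n-1$. To our knowledge it has not been proved before that their singularity probability tends to $0$.

\subsection{Weak randomization}

Pan, Qian and Zheng \cite{PQZ12} use random matrices for preconditioning and for avoiding pivoting. Their proofs need Gaussian entries, whereas their experiments also succeed with structured matrices defined by a few random signs. They ask how far randomness can be weakened \cite[Section 5.6]{PQZ12}.

For Toeplitz matrices this question arises already at the level of nonsingularity. If the entries are sampled uniformly from a finite set $\Delta$, then counting zeros of the determinant bounds the singularity probability by $n/|\Delta|$ \cite[Corollary B.1]{PQZ12}. This is void unless $|\Delta|>n$. Exposing one row at a time, as is done for unstructured matrices, does not help, because a new row brings only one new random entry.

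\subsection{Nonsingularity: the basic theorem}

\begin{theorem}\label{thmain}
Suppose $\xi$ is a nonconstant random variable that takes either integer values or finitely many complex values, and $\epsilon>0$. Let $T$ be an $n\times n$ Toeplitz, Hankel or symmetric Toeplitz matrix whose $2n-1$, $2n-1$ or $n$ defining entries, respectively, are independent copies of $\xi$. Let $A$ be any fixed integer matrix of the same size and structure. Then
$$\Prob\{\det(A+T)=0\}\le C\exp(-n^{1/5-\epsilon}),$$
where $C$ depends only on $\epsilon$ and on the law of $\xi$.
\end{theorem}

For random signs and $n\ge2$ the first two rows of a Toeplitz matrix coincide with probability $2^{-n}$. So the exponent $1/5$ cannot be raised above $1$.

\subsection{Nullity modulo a prime}

For a vector ${\bf h}=(h_j)_{j=1}^{2n-1}$ let $H_n({\bf h})=(h_{i+j-1})_{i,j=1}^n$ denote the Hankel matrix, which turns into a Toeplitz matrix when we reverse its columns. If ${\bf h}$ is uniform in $\F^{2n-1}$, then the nullity $\nul H_n({\bf h})$ is at least $r$ with probability $p^{1-2r}$ for $1\le r\le n$ \cite{D60}, \cite{KL96}. We show that this law is universal.

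\begin{theorem}\label{thmodp}
Suppose $1/2\le\alpha<1$, $\epsilon>0$, $p$ is an odd prime, and ${\bf y}=(y_j)_{j=1}^{2n-1}$ has independent coordinates in $\F$, each taking every value with probability at most $\alpha$. Let ${\bf h}={\bf h}^\circ+F{\bf y}$ for a fixed vector ${\bf h}^\circ$ and a fixed nonsingular lower triangular matrix $F$ over $\F$. Then for all $r\ge1$
$$\big|\Prob\{\nul H_n({\bf h})\ge r\}-p^{1-2r}\big|\le C\exp\Big(-\frac{n^{1/3-\epsilon}}{(\log p)^{2/3}}\Big),$$
where $C$ depends only on $\alpha$ and $\epsilon$.
\end{theorem}

Theorem \ref{thmain} follows when we take $\log p\approx n^{1/5}$. The matrix $F$ is needed only for the symmetric case.

\subsection{Gaussian elimination with no pivoting}

A matrix is {\em strongly nonsingular} if all its leading square blocks are nonsingular, that is, if Gaussian elimination with no pivoting meets no zero pivot in exact arithmetic. The estimate of \cite[Corollary B.1]{PQZ12} ensures this for a random Toeplitz matrix where $|\Delta|\gg n^2$. In fact $|\Delta|$ need not grow with $n$.

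\begin{corollary}\label{cogenp}
(i) Under the assumptions of Theorem \ref{thmain}, all leading blocks of $A+T$ of sizes at least $k$ are nonsingular with probability at least $1-C\exp(-k^{1/5-\epsilon})$.

(ii) Let the $2n-1$ entries of a Toeplitz matrix be sampled independently and uniformly from a set $\Delta$ of at least two consecutive integers. Then for every $n$ the matrix is strongly nonsingular with probability at least $1-C(\log|\Delta|)^{11}/|\Delta|$, for an absolute constant $C$.
\end{corollary}

\subsection{The techniques}

We encode the entries $h_1,h_2,\dots$ by a lattice of rank $2$ over $\F[X]$. Each new entry moves the lattice by one step of a random walk, and the nullity is a function of the lattice. We measure the distance of the walk from equilibrium by relative entropy, at all precisions $m=1,2,\dots$ at once.

A weighted sum of these entropies can hardly increase in one step. It decreases for two reasons. First, the new entry adds entropy. Second, the passage from precision $m$ to $m+1$ is described by a random vector in $\F^3$, and entropy is gained unless this vector has independent coordinates in two different bases. We show that both gains can be small only if the vector is nearly uniform. That estimate loses just a factor $\log p$, which allows us to use very large primes.

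\subsection{Organization of the paper}

Section \ref{sdef} collects definitions and basic results, and Section \ref{swalk} introduces the walk. In Section \ref{slayer}, which needs only Section \ref{sent}, we prove the inequality on $\F^3$. In Section \ref{sdecay} we apply it to the walk. We prove Theorem \ref{thmodp} in Section \ref{sproof} and deduce the other results in Section \ref{sext}. Section \ref{srel} covers related work and open problems.


\section{Some definitions and basic results}\label{sdef}

Hereafter $p$ is an odd prime and logarithms are natural. The letters $C$ and $c$ denote positive constants that depend only on $\alpha$, unless we say otherwise.

\subsection{Entropy}\label{sent}

We write $\Ent$ for Shannon entropy, $I$ for mutual information, and $\KL$ for relative entropy. We freely use the chain rule and the data processing inequality \cite{CT06}. For a random variable $Z$ in a finite set $V$ write
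$$\delta(Z)=\log|V|-\Ent(Z)\ge0 .$$
If $V=U_1\oplus U_2$ is an abelian group, then subadditivity of entropy gives
\begin{equation}\label{eqsub}
\delta(Z\bmod U_1)+\delta(Z\bmod U_2)\le\delta(Z).
\end{equation}
The total variation distance of two laws $P$ and $Q$ is at most $\sqrt{\KL(P\|Q)/2}$ (Pinsker's inequality), and
\begin{equation}\label{eqhel}
\|\sqrt P-\sqrt Q\|_2^2\le\KL(P\|Q).
\end{equation}
If $|V|\ge3$ and $f(v)=\Prob\{Z=v\}^{1/2}$, then
\begin{equation}\label{eqlsi}
\delta(Z)\le2\log|V|\cdot\Big(1-\frac1{|V|}\big(\sum_vf(v)\big)^2\Big).
\end{equation}
This is the logarithmic Sobolev inequality for the complete graph \cite[Theorem A.1]{DS96}, whose sharp constant $\log(|V|-1)/(1-2/|V|)$ is at most $2\log|V|$.

\subsection{Polynomial lattices, heights, and nullity}

Write $R=\F[X]$, $s=1/X$, $\cO=\F[[s]]$, $\mathbb K=\F((s))$, $G=SL_2(\mathbb K)$, and
$u(z)=\left(\begin{smallmatrix}1&z\\0&1\end{smallmatrix}\right)$.
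A {\em lattice} is an $R$-module $x=gR^2$ with $g\in G$. Lattices form the space $\cX=G/SL_2(R)$. We use two classical facts; see \cite[Chapter II]{S80}.

\begin{fact}\label{faserre}
(a) The space $\cX$ carries a $G$-invariant probability measure $\lambda$.

(b) For every $x\in\cX$ and every free $\cO$-module $\Lambda\subset\mathbb K^2$ of rank $2$ there are an $R$-basis $v,w$ of $x$ and integers $i\le j$ such that $s^iv,s^jw$ is an $\cO$-basis of $\Lambda$.
\end{fact}

In part (b) we have, for all integers $d$,
\begin{equation}\label{eqdim}
\dim_{\F}(x\cap s^{-d}\Lambda)=\max\{0,d-i+1\}+\max\{0,d-j+1\}.
\end{equation}
So $i$ and $j$ are unique. We call $j-i$ the {\em height} of $x$ at $\Lambda$; it does not change when we scale $\Lambda$. If $i<j$, then $v$ is unique up to a scalar, and we call the line spanned by $s^iv$ in the plane $\Lambda/s\Lambda$ the {\em direction} of $x$. Each of the $p+1$ lines of this plane has a preimage in $\Lambda$, which we call a {\em neighbor} of $\Lambda$.

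For an integer $t$ let $\Lambda_t=s^t\cO\times\cO$ and let $\hgt_t(x)$ be the height of $x$ at $\Lambda_t$. Comparing determinants gives $i+j=t$, and so $\hgt_t(x)\equiv t\bmod2$. The module $s\Lambda_{t-1}$ is the neighbor of $\Lambda_t$ given by the line $\ell_0$ spanned by $(s^t,0)$. The module $\Lambda_{t+1}$ is the neighbor given by the line spanned by $(0,1)$.

Let $K(t,0)$ be the stabilizer of $\Lambda_t$ in $G$, and let $K(t,m)$ be its normal subgroup acting trivially on $\Lambda_t/s^m\Lambda_t$. For $m\ge1$,
$$K(t,m)=G\cap\begin{pmatrix}1+s^m\cO&s^{m+t}\cO\\ s^{m-t}\cO&1+s^m\cO\end{pmatrix}.$$
For all $m\ge0$ we have
\begin{equation}\label{eqincl}
u(s^{t+m}\cO)\subset K(t,m),\qquad K(t',m')\subset K(t,m)\ \text{ if }\ m'\ge m+|t-t'|.
\end{equation}
For $m\ge1$ the map $1+s^mZ\mapsto Z\bmod s$ identifies the {\em $m$th layer} $K(t,m)/K(t,m+1)$ with the additive group $\fg\cong\F^3$ of trace zero endomorphisms of $\Lambda_t/s\Lambda_t$.

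\begin{lemma}\label{leheight}
(a) If $x$ has height $0$ at $\Lambda$, then it has height $1$ at all neighbors. Otherwise the height grows by $1$ at the neighbor given by the direction of $x$ and drops by $1$ at all other neighbors.

(b) Two lattices lie in the same $K(t,1)$-orbit if and only if they have the same height at $\Lambda_t$ and, where it is positive, the same direction.

(c) For $h=\sum_{j=1}^{2n-1}h_js^j$ we have $\hgt_{2n}(u(h)R^2)=2\nul H_n({\bf h})$.
\end{lemma}

\begin{proof}
Scale the basis of Fact \ref{faserre} so that $\det(v,w)=1$. If $i=j$, we may transform it by any matrix of $SL_2(\F)$. If $i<j$, we may replace it by $av,\ a^{-1}w+bX^{j-i}v$ for $a,b\in\F$, $a\ne0$.

(a) After such a change the given line is spanned by $s^iv$ (if $i=j$ or the line is the direction) or by $s^jw$ (otherwise). The neighbor then has the basis $s^iv,s^{j+1}w$ or $s^{i+1}v,s^jw$, respectively.

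(b) The group $K(t,1)$ preserves heights and directions. Conversely, if these agree for two lattices, then after the above changes their bases $s^iv,s^jw$ agree modulo $s\Lambda_t$. The matrix that maps one basis to the other lies in $K(t,1)$.

(c) The intersection $u(h)R^2\cap s^{1-n}\Lambda_{2n}$ consists of the vectors $(P+hQ,Q)$ such that $P,Q\in R$, $\deg Q<n$, and $P+hQ\in s^{n+1}\cO$. Such a $P$ exists, and is unique, exactly when the coefficients of $s,\dots,s^n$ in $hQ$ vanish. This says that $H_n({\bf h})$ annihilates the coefficient vector of $Q$. By (\ref{eqdim}) the intersection has dimension $n-i=(j-i)/2$.
\end{proof}

\subsection{Relative entropy on orbits}

For a probability measure $\mu$ on $\cX$ and a compact open subgroup $B\subset G$ write
$$D(\mu;B)=\sum_\Omega\mu(\Omega)\log\frac{\mu(\Omega)}{\lambda(\Omega)},$$
where $\Omega$ ranges over the $B$-orbits. This value is nonnegative, does not decrease when $B$ shrinks, and satisfies $D(g\mu;gBg^{-1})=D(\mu;B)$. It is finite for all measures that we use, by (\ref{eqtriv}) below. If $x$ has law $\mu$, a random $g\in G$ takes finitely many values independently of $x$, and $gx$ has law $\mu'$, then
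\begin{equation}\label{eqinfo}
\E\,D(g\mu;B)=D(\mu';B)+I(g;Bgx).
\end{equation}

The next lemma transfers inequalities from finite groups to $\cX$.

\begin{lemma}\label{letransfer}
Let $B$ be a normal open subgroup of a compact open subgroup $B'$, with an abelian quotient $V$, and let $D(\mu;B)<\infty$. There are a family of $V$-valued random variables $Z$ and an average $\langle\cdot\rangle$ over this family such that for every subgroup $U\subset V$, with preimage $B^U$ in $B'$,
$$D(\mu;B^U)-D(\mu;B')=\langle\delta(Z\bmod U)\rangle .$$
If the element $g$ in (\ref{eqinfo}) lies in $B'$ and has image $v$ in $V$, then, with $v$ independent of $Z$,
$$I(g;Bgx)=\langle\delta(Z)-\delta(Z+v)\rangle .$$
\end{lemma}

\begin{proof}
The group $V$ permutes the $B$-orbits and preserves $\lambda$. Write $\rho(x)=\mu(Bx)/\lambda(Bx)$ and let $\rho_U(x)$ be the mean of $\rho(vx)$ over $v\in U$. Then $D(\mu;B^U)=\int\rho_U\log\rho_U\,d\lambda$. Where $\rho_V(x)>0$, let $Z_x$ take the value $v$ with probability $\rho(vx)/(|V|\rho_V(x))$. We have
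$$\rho_V(x)\,\delta(Z_x\bmod U)=\frac1{|V|}\sum_{v\in V}\rho_U(vx)\log\frac{\rho_U(vx)}{\rho_V(vx)} .$$
Integration against $\lambda$ proves the first claim, the average being taken with respect to $\rho_V\,d\lambda$. Replacing $\mu$ by $\mu'$ keeps $\rho_V$ and replaces $Z_x$ by $Z_x+v$. Since $g$ normalizes $B$, the second claim follows from (\ref{eqinfo}).
\end{proof}


\section{The random walk and its heights}\label{swalk}

In the setting of Theorem \ref{thmodp} write $e_t=\sum_iF_{i,t}s^i$, so that $e_t\in s^t\cO\setminus s^{t+1}\cO$. Define the walk
\begin{equation}\label{eqwalk}
x_{t+1}=u(y_te_t)\,x_t,\qquad t_0\le t<2n .
\end{equation}
We allow any starting time $t_0\ge1$ and any random starting lattice that has finite mean height and is independent of $y_{t_0},y_{t_0+1},\dots$. Let $\mu_t$ be the law of $x_t$. For the start $x_1=u(\sum_jh^\circ_js^j)R^2$, which has $\hgt_1(x_1)=1$, Lemma \ref{leheight}(c) gives
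\begin{equation}\label{eqnul}
\hgt_{2n}(x_{2n})=2\nul H_n({\bf h}).
\end{equation}

Let $\ell(y)$ be the line of the neighbor $u(-ye_t)\Lambda_{t+1}$ of $\Lambda_t$. It is spanned by $(-ye_t,1)$, and so $y\mapsto\ell(y)$ is a bijection of $\F$ onto the lines other than $\ell_0$. Write $j_t=\hgt_t(x_t)$. Then $j_{t+1}$ is the height of $x_t$ at the neighbor given by $\ell(y_t)$. Furthermore $j_{t-1}$ is its height at the neighbor given by $\ell_0$, because $u(y_{t-1}e_{t-1})$ preserves $\Lambda_{t-1}$. Lemma \ref{leheight}(a) yields three rules.
\begin{itemize}
\item From height $0$ the walk ascends.
\item After a descent it keeps descending until it reaches height $0$.
\item At a positive height at most one value of $y_t$ produces an ascent, and exactly one does so after an ascent.
\end{itemize}

\begin{lemma}\label{letail}
If $j_{t_0}\le M$, then for all $t\ge t_0+M$
\begin{equation}\label{eqtail}
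\Prob\{j_t=j\}\le C\alpha^{j/2}\quad\text{for all }j\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $j_t=j\ge1$. If the last visit to height $0$ occurred at time $t-d\ge t_0$, then $d\ge j$ and the visit was followed by $(d+j)/2$ ascents. This has probability at most $\alpha^{(d+j)/2-1}$, and we sum over $d$. If there was no visit, then the walk began with $(j+t-t_0-j_{t_0})/2\ge j/2$ ascents from positive heights. This has probability at most $\alpha^{j/2}$.
\end{proof}

\begin{lemma}\label{leunif}
Let $\Omega$ be a $K(t_1,1)$-orbit of height $j$. Then $\lambda(\Omega)=(1-1/p)p^{-j}$. If $x$ is fixed, $z$ is uniform in $s^t\cO$, and $t+\hgt_t(x)<t_1-j$, then $\Prob\{u(z)x\in\Omega\}=\lambda(\Omega)$.
\end{lemma}

\begin{proof}
The heights $\hgt_{t'}(u(z)x)$, $t'\ge t$, are those of a walk with $e_{t'}=s^{t'}$ and uniform $y_{t'}$. After an ascent this walk ascends again with probability $1/p$, and doing so postpones its next visit to height $0$ by two steps. Hence the even times after $t+\hgt_t(x)$ are zeros of the height independently, each with probability $1-1/p$. The height at any time is the distance to the nearest zero.

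For $j=0$ the orbit $\Omega$ thus has probability $1-1/p$. For $j\ge1$, height $j$ and direction $\ell_0$ at time $t_1$ mean that $t_1+j$ is a zero and the $j$ even times in $[t_1-j,t_1+j)$ are not. This has probability $(1-1/p)p^{-j}$. Height $j$ and another direction mean that $t_1-j$ is a zero and the $j-1$ even times in $(t_1-j,t_1+j)$ are not. This has probability $(1-1/p)p^{1-j}$. It is shared equally by the $p$ directions, because $u(s^{t_1}\cO)$ permutes them transitively and preserves the law of $u(z)x$.

Finally draw $x$ from $\lambda$, so that $u(z)x$ has law $\lambda$. The law of $\hgt_t(x)$ is the same for all even $t$, by invariance under diagonal matrices. Let $t\to-\infty$ to obtain the value of $\lambda(\Omega)$.
\end{proof}

Every layer has order $p^3$, and so a $K(t,m)$-orbit of height $j$ has $\lambda$-measure at least $p^{-j-3m}$. Therefore
\begin{equation}\label{eqtriv}
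D(\mu;K(t,m))\le\Big(3m+\int\hgt_t\,d\mu\Big)\log p\qquad\text{for }m\ge1 .
\end{equation}


\section{An entropy inequality in a single layer}\label{slayer}

Let $\fg$ be the space of trace zero endomorphisms of a plane over $\F$. For a line $\ell$ let $\fb_\ell\subset\fg$ be the two-dimensional subspace of those that map $\ell$ into itself. Let $\fn_\ell\subset\fb_\ell$ be the one-dimensional subspace of those whose range lies in $\ell$. For a random $Z\in\fg$ define
$$\sigma_Z(\ell)=\delta(Z\bmod\fb_\ell)+\delta(Z\bmod\fn_\ell)-\delta(Z).$$

\begin{theorem}\label{thlayer}
Fix a line $\ell_0$ and a nonzero ${\bf n}\in\fn_{\ell_0}$. Let $\ell\ne\ell_0$ be a random line and let $y\in\F$ be random and independent of $Z$. Suppose that each of $\ell$ and $y$ takes every value with probability at most $\alpha$. Write
$$\gamma(Z)=-\alpha\sigma_Z(\ell_0)-\E_\ell\,\sigma_Z(\ell),\qquad
\theta(Z)=\delta(Z)-\delta(Z+y{\bf n}).$$
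Then $\gamma(Z)\ge0$, $\theta(Z)\ge0$, and
$$\delta(Z)\le C\log p\,\big(\gamma(Z)+\theta(Z)\big).$$
\end{theorem}

\begin{proof}
Clearly $\theta(Z)\ge0$. Let $\ell_1,\ell_2$ be the two lines other than $\ell_0$ with the largest values of $\sigma_Z$, and write $\sigma_i=\sigma_Z(\ell_i)$, where $\sigma_1\ge\sigma_2$.

{\em 1. Two bases.} Span the lines $\ell_0,\ell_1,\ell_2$ by vectors $v_0,v_1,v_2$ whose sum is zero. The map ${\bf n}_i:v\mapsto\det(v_i,v)v_i$ spans $\fn_{\ell_i}$. The linear form $\varphi_i(Z)=-\det(v_i,Zv_i)/\det(v_0,v_1)^2$ has kernel $\fb_{\ell_i}$. We have $\varphi_i({\bf n}_i)=0$ and $\varphi_i({\bf n}_j)=1$ for $i\ne j$. Since $p$ is odd, the ${\bf n}_i$ form a basis of $\fg$, and the $\varphi_i$ are the coordinates in a second basis ${\bf q}_i$, where
\begin{equation}\label{eqbases}
{\bf n}_i={\bf q}_j+{\bf q}_k,\qquad{\bf q}_i=({\bf n}_j+{\bf n}_k-{\bf n}_i)/2\qquad\text{for }\{i,j,k\}=\{0,1,2\}.
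\end{equation}

{\em 2. Near independence in both bases.} We have $\fg=\fb_{\ell_0}\oplus\fn_{\ell_1}=\fb_{\ell_1}\oplus\fn_{\ell_0}$, and so $\sigma_0+\sigma_1\le0$ by (\ref{eqsub}). Write $\kappa=-(\sigma_0+\sigma_1+\sigma_2)$. Since $\E_\ell\,\sigma_Z(\ell)\le\alpha\sigma_1+(1-\alpha)\sigma_2$,
\begin{equation}\label{eqgamma}
\gamma(Z)\ge-(2\alpha-1)(\sigma_0+\sigma_1)+(1-\alpha)\kappa\ge(1-\alpha)\kappa .
\end{equation}
Write $Z=\sum_iz_i{\bf n}_i$ and expand the definition of $\kappa$:
$$\kappa=\Big[\sum_i\Ent(\varphi_i(Z))-\Ent(Z)\Big]+\Big[\sum_{j<k}\Ent(z_j,z_k)-2\Ent(Z)\Big].$$
The first bracket is the relative entropy of the law of $Z$ with respect to the product of its marginals in the basis ${\bf q}_i$. The second equals $I(z_i;z_j,z_k)+I(z_j;z_k\mid z_i)$ for each ordering of the indices. So it is at least half of $I(z_0;z_1,z_2)+I(z_1;z_2)$, which is the analogous relative entropy for the basis ${\bf n}_i$. In particular $\kappa\ge0$ and $\gamma(Z)\ge0$.

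If $\sqrt\kappa>1/4000$, then the theorem follows from (\ref{eqgamma}) and $\delta(Z)\le3\log p$. Assume that $\sqrt\kappa\le1/4000$.

Let $f$ be the square root of the law of $Z$ and write $d(v)=\|f(\cdot+v)-f\|_2$. The function $d$ is even and subadditive. Define $d'$ and $d''$ in the same way from the product laws for the bases ${\bf n}_i$ and ${\bf q}_i$, respectively. By (\ref{eqhel}), each of them differs from $d$ by at most $3\sqrt\kappa$ everywhere.

Let $\bar d$ be $d'$ or $d''$, and let $v=\sum_iw_i$ be the decomposition of $v$ along the respective basis. Then
$$1-\tfrac12\bar d(v)^2=\prod_i\big(1-\tfrac12\bar d(w_i)^2\big)\le\Big(1+\tfrac12\sum_i\bar d(w_i)^2\Big)^{-1},$$
because all factors lie in $[0,1]$. Consequently
\begin{equation}\label{eqpyth}
\sum_i\bar d(w_i)^2\le\tfrac{32}{31}\,\bar d(v)^2\qquad\text{if }\bar d(v)\le1/4 .
\end{equation}

{\em 3. Rough invariance improves itself.} For $a\in\F$ write $S(a)=(\sum_id(a{\bf n}_i)^2)^{1/2}$. We claim that
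\begin{equation}\label{eqself}
d(a{\bf n}_0)\le1/10\quad\text{implies}\quad S(a)\le200\sqrt\kappa .
\end{equation}
Choose $i$ that minimizes $d_*=d(a{\bf n}_i)$, so that $d_*\le1/10$ and $d_*\le S(a)/\sqrt3$. By (\ref{eqbases}) and (\ref{eqpyth}) for $d''$, some $j$ satisfies $d''(a{\bf q}_j)\le0.72(d_*+3\sqrt\kappa)$. Hence $d'(a{\bf q}_j)\le0.72d_*+9\sqrt\kappa\le1/4$. The components of $a{\bf q}_j$ in the first basis are $\pm a{\bf n}_l/2$. By subadditivity and (\ref{eqpyth}) for $d'$,
$$\Big(\sum_ld'(a{\bf n}_l)^2\Big)^{1/2}\le2\Big(\sum_ld'(a{\bf n}_l/2)^2\Big)^{1/2}\le2.04\,(0.72d_*+9\sqrt\kappa).$$
Thus $S(a)\le1.5d_*+24\sqrt\kappa\le0.87S(a)+24\sqrt\kappa$, which proves (\ref{eqself}).

{\em 4. A dichotomy.} Since $400\sqrt\kappa\le1/10$, implication (\ref{eqself}) shows that the set $\{a:d(a{\bf n}_0)\le1/10\}$ is closed under addition. So it is $\F$ or $\{0\}$.

In the first case $d(v)\le600\sqrt\kappa$ for all $v\in\fg$. The mean of $d(v)^2/2$ over $\fg$ equals $1-p^{-3}(\sum_vf(v))^2$. So (\ref{eqlsi}) gives $\delta(Z)\le C\kappa\log p$, and we apply (\ref{eqgamma}).

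In the second case let $y'$ be an independent copy of $y$ and let $\bar f$ be the square root of the law of $Z+y{\bf n}$. By (\ref{eqhel}),
$$\theta(Z)=I(y;Z+y{\bf n})\ge\E\|f(\cdot-y{\bf n})-\bar f\|_2^2\ge\tfrac12\E\,d\big((y-y'){\bf n}\big)^2\ge\frac{1-\alpha}{200},$$
and again we use $\delta(Z)\le3\log p$.
\end{proof}


\section{Decay of relative entropy along the walk}\label{sdecay}

For a walk (\ref{eqwalk}) and $m\ge1$ write
$$A_t(m)=D(\mu_t;K(t,m)),\qquad I_t(m)=I\big(y_t;K(t,m)x_{t+1}\big).$$
Both are nondecreasing in $m$. Since $u(y_te_t)$ normalizes $K(t,m)$, equation (\ref{eqinfo}) gives
\begin{equation}\label{eqparent}
D(\mu_{t+1};K(t,m))=A_t(m)-I_t(m).
\end{equation}
Apply Lemma \ref{letransfer} to $\mu_t$ and the $m$th layer, and denote the average by $\langle\cdot\rangle_{t,m}$. Then $\langle\delta(Z)\rangle_{t,m}=A_t(m+1)-A_t(m)$. We write $\gamma_t(m)=\langle\gamma(Z)\rangle_{t,m}\ge0$, where the random line in Theorem \ref{thlayer} is $\ell(y_t)$.

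\subsection{The entropy balance}

\begin{theorem}\label{thbalance}
There are constants $W_0$ and $C_1$, depending only on $\alpha$, with the following property. Suppose $M$ is an integer, $W_0\le W\le M$, $t_0\le t_1\le2n$, and $\E\,j_{t_0}\le M$. Then
\begin{multline*}
A_{t_1}(M)+\sum_{t_0\le t<t_1}\Big(I_t(M)+\frac1M\sum_{m=1}^M\gamma_t(m)\Big)\\
\le Ce^{C_1(t_1-t_0)/W^2}\big(A_{t_0}(3M)+Me^{-M/W}\log p\big).
\end{multline*}
\end{theorem}

\begin{proof}
{\em 1. Passing to a neighbor.} Fix $t$ and $m\ge2$ and write $K_m=K(t,m)$. For a line $\ell$ with neighbor $\Lambda'$, let $K_\ell(m)$ be the subgroup of $G$ that preserves $\Lambda'$ and acts trivially on $\Lambda'/s^m\Lambda'$. We use three properties:
\begin{itemize}
\item $K_\ell(m)K_m$ is the preimage of $\fn_\ell$ under $K_{m-1}\to\fg$;
\item $K_\ell(m)\cap K_m$ is the preimage of $\fb_\ell$ under $K_m\to\fg$;
\item this intersection is normal of index $p$ in both $K_\ell(m)$ and $K_m$.
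\end{itemize}
For $\Lambda'=\Lambda_{t+1}$ they are read off the formula for $K(t,m)$. The other cases follow by conjugation in $K(t,0)$.

The quotient of the product by the intersection has order $p^2$ and is the direct sum of the images of the two groups. So Lemma \ref{letransfer} and (\ref{eqsub}) give
$$D(\mu_t;K_\ell(m))+D(\mu_t;K_m)\le D(\mu_t;K_\ell(m)\cap K_m)+D(\mu_t;K_\ell(m)K_m).$$
Write $\beta_m(\ell)=\langle\delta(Z\bmod\fb_\ell)\rangle_{t,m}$, so that $0\le\beta_m(\ell)\le A_t(m+1)-A_t(m)$. The last inequality becomes
\begin{equation}\label{eqneigh}
D(\mu_t;K_\ell(m))\le A_t(m)+\langle\sigma_Z(\ell)\rangle_{t,m-1}+\beta_m(\ell)-\beta_{m-1}(\ell).
\end{equation}
For $\ell=\ell_0$ its left side is $D(\mu_t;K(t-1,m))$. For $\ell=\ell(y_t)$, equation (\ref{eqinfo}) and the inclusion $K(t+1,m)\subset K(t,m-1)$ give
\begin{equation}\label{eqchild}
\E\,D(\mu_t;K_{\ell(y_t)}(m))=\E\,D\big(u(y_te_t)\mu_t;K(t+1,m)\big)\ge A_{t+1}(m)+I_t(m-1).
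\end{equation}

{\em 2. Summing over the precisions.} Let $w(m)=\min\{1,e^{-(m-2M)/W}\}$. With all sums taken over $m\ge2$, write
\begin{align*}
\Phi_t&=\sum w(m)A_t(m),&\Pi_t&=\sum w(m)D(\mu_t;K(t-1,m)),\\
J_t&=\sum w(m)I_t(m),&\Gamma_t&=\sum w(m)\gamma_t(m-1).
\end{align*}
The sums converge by (\ref{eqtriv}). Since $e^{-1/W}\le w(m+1)/w(m)\le1$, we have $\Pi_t\le\sum w(m)A_t(m+1)\le e^{1/W}\Phi_t$. For $W\ge1$, summation by parts gives
$$\sum w(m)\big(\beta_m(\ell)-\beta_{m-1}(\ell)\big)\le\frac1W\sum w(m)\big(A_t(m+1)-A_t(m)\big)\le\frac{2\Phi_t}{W^2}.$$
Average (\ref{eqneigh}) over $\ell=\ell(y_t)$, add $\alpha$ times (\ref{eqneigh}) for $\ell_0$, and sum with the weights $w(m)$. Using (\ref{eqchild}), obtain
$$\Phi_{t+1}+e^{-1/W}J_t+\alpha\Pi_t+\Gamma_t\le(1+\alpha+4/W^2)\,\Phi_t .$$
Write $\Psi_t=\Phi_t-\alpha\Pi_t$ and $\eta=(1-\alpha)/2$. For large $W_0$ we have $\eta\Phi_t\le\Psi_t\le\Phi_t$ and $e^{-1/W}-\alpha\ge\eta$. By (\ref{eqparent}), $\Pi_{t+1}=\Phi_t-J_t$. Subtracting $\alpha\Pi_{t+1}$ from both sides gives
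$$\Psi_{t+1}+\eta J_t+\Gamma_t\le\Big(1+\frac4{\eta W^2}\Big)\Psi_t .$$

{\em 3. Summing over time.} By induction, with $C_1=4/\eta$,
$$\Phi_{t_1}+\sum_{t_0\le t<t_1}(J_t+\Gamma_t)\le\eta^{-1}e^{C_1(t_1-t_0)/W^2}\Phi_{t_0}.$$
The terms with $M\le m\le2M$ show that $\Phi_t\ge MA_t(M)$ and $J_t\ge MI_t(M)$. Also $\Gamma_t\ge\sum_{m=1}^M\gamma_t(m)$. Finally apply (\ref{eqtriv}) to the terms with $m>3M$ to obtain $\Phi_{t_0}\le3MA_{t_0}(3M)+13M^2e^{-M/W}\log p$, and divide by $M$.
\end{proof}

\subsection{The gains control the distance from equilibrium}

Write $E_t(m)=A_t(m)-A_t(1)$. We bound $E_t(m)$ first and then $A_t(1)$.

\begin{lemma}\label{ledeep}
If $t+m\le2n$, then
$$E_t(m)\le C\log p\,\Big(\sum_{i=1}^{m-1}\gamma_t(i)+\sum_{t\le t'<t+m}I_{t'}(2m)\Big).$$
\end{lemma}

\begin{proof}
For $1\le i<m$ the image of $u(e_{t+i})$ in the $i$th layer is a nonzero element ${\bf n}$ of $\fn_{\ell_0}$. Apply Theorem \ref{thlayer} with $y=y_{t+i}$ and average. By Lemma \ref{letransfer},
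$$A_t(i+1)-A_t(i)\le C\log p\,(\gamma_t(i)+\theta_i),$$
where $\theta_i=I\big(y_{t+i};K(t,i+1)u(y_{t+i}e_{t+i})x_t\big)$. It remains to bound $\sum_i\theta_i$.

Let $B=K(t,m)$. The orbit $Bx_{t+m}$ determines $K(t,i+1)x_{t+m}$, which equals $K(t,i+1)x_{t+i+1}$ by (\ref{eqincl}). The steps of the walk from time $t$ on commute and normalize $K(t,i+1)$. So, given $y_t,\dots,y_{t+i-1}$, the latter orbit determines $K(t,i+1)u(y_{t+i}e_{t+i})x_t$. By independence and the chain rule,
$$\sum_i\theta_i\le I(y_t,\dots,y_{t+m-1};Bx_{t+m})=D(\mu_t;B)-D(\mu_{t+m};B).$$
By (\ref{eqinfo}) the last difference is the sum of $I(y_{t'};Bx_{t'+1})$ over $t\le t'<t+m$. Each term is at most $I_{t'}(2m)$, because $K(t',2m)\subset B$.
\end{proof}

\begin{lemma}\label{lefirst}
Let $m\ge8$ and $t_1=t+m-1\le2n$, and suppose (\ref{eqtail}) holds at the times $t$ and $t_1$. Then
$$A_{t_1}(1)\le E_t(m)+Ce^{-cm/\log p}\log p .$$
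\end{lemma}

\begin{proof}
Let $\nu_t$ be the average of $\mu_t$ over $K(t,1)$, and run the walk from $\nu_t$ to obtain $\nu_{t_1}$. On the $K(t,m)$-orbits, $\mu_t$ has relative entropy $E_t(m)$ with respect to $\nu_t$. The steps permute these orbits, and $K(t,m)\subset K(t_1,1)$. By data processing,
\begin{equation}\label{eqfirst}
A_{t_1}(1)\le E_t(m)+\sum_\Omega\mu_{t_1}(\Omega)\log\frac{\nu_{t_1}(\Omega)}{\lambda(\Omega)},
\end{equation}
where $\Omega$ ranges over the $K(t_1,1)$-orbits.

The steps lie in $K(t,0)$. So $\nu_{t_1}$ is invariant under $K(t,1)\supset u(s^{t+1}\cO)$, and $\hgt_t$ has the same law under $\nu_{t_1}$ as under $\mu_t$. Let $\Omega$ have height $j\le m/4$. Apply Lemma \ref{leunif}, with $t+1$ in place of $t$, to all lattices with $\hgt_t\le m/4$, and bound the probability of the others by (\ref{eqtail}). We obtain $\nu_{t_1}(\Omega)\le\lambda(\Omega)+C\alpha^{m/8}$.

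Hence the logarithm in (\ref{eqfirst}) is at most $Cp^j\alpha^{m/8}\le C\alpha^{m/16}$ for $j\le c_0m/\log p$, where $c_0$ is a small constant. For larger $j$ it is at most $(j+1)\log p$, and we apply (\ref{eqtail}) at time $t_1$.
\end{proof}

\begin{corollary}\label{coround}
Suppose (\ref{eqtail}) holds at all times $t\ge t_0$. Let $m$ exceed a large constant, $4m\le N\le m^2$, and $t_0+N\le2n$. Then for some $t\in[t_0,t_0+N]$
$$A_t(m)\le\frac{Cm\log p}N\Big(A_{t_0}(6m)+me^{-m/\sqrt N}\log p\Big)+Ce^{-cm/\log p}\log p .$$
\end{corollary}

\begin{proof}
Sum the bound of Lemma \ref{ledeep} over $t_0\le t\le t_0+N-m$. Each term $I_{t'}(2m)$ occurs at most $m$ times. Theorem \ref{thbalance} with $M=2m$ and $W=\sqrt N$ gives
$$\sum_tE_t(m)\le Cm\log p\,\big(A_{t_0}(6m)+me^{-m/\sqrt N}\log p\big).$$
By Lemma \ref{lefirst}, $A_t(m)\le E_t(m)+E_{t-m+1}(m)+Ce^{-cm/\log p}\log p$. Average this over the at least $N/2$ times in $[t_0+m,t_0+N-m]$.
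\end{proof}


\section{Proof of Theorem \ref{thmodp}}\label{sproof}

In this section constants may depend on $\alpha$ and $\epsilon$, and $o(1)$ is uniform in all other data as $n\to\infty$. Write $Q=n^{1/3}/(\log p)^{2/3}$. We may assume that $n$ is large and $Q\ge n^\epsilon$, for otherwise the theorem holds with a large constant $C$. Set
$$M=\lceil\sqrt{nQ}\,\rceil,\quad N=\lceil n^{1+\epsilon/2}/Q\rceil,\quad k=\lceil2/\epsilon\rceil+1,\quad N_1=M+kN .$$
Up to constant factors,
\begin{equation}\label{eqpar}
M\log p\asymp\frac nQ\asymp Nn^{-\epsilon/2},\qquad\frac M{\log p}\asymp Q^2,\qquad\frac{M^2}N\asymp Q^2n^{-\epsilon/2},\qquad N_1\asymp N .
\end{equation}

\subsection{Reaching a constant distance}

\begin{lemma}\label{lereach}
Start the walk at a time $t\le2n-N_1$ from a fixed lattice of height at most $M$. Then $A_{t'}(3M)\le1/32$ for some $t'\in[t+M,t+N_1]$.
\end{lemma}

\begin{proof}
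By Lemma \ref{letail}, bound (\ref{eqtail}) holds from time $t+M$ on. Write $m_i=3\cdot6^{k-i}M$. By (\ref{eqtriv}), $A_{t+M}(m_0)\le CM\log p\le Cn$. Apply Corollary \ref{coround} successively with $m=m_1,\dots,m_k$, each time starting at the time produced by the previous application. Its hypotheses hold by (\ref{eqpar}). By (\ref{eqpar}) again, each application multiplies the bound by $Cn^{-\epsilon/2}$ and adds $o(1)$. The final bound is $Cn^{1-k\epsilon/2}+o(1)=o(1)$.
\end{proof}

\subsection{Amplification}

For a law $\mu$ at time $t$, let $e(t,\mu)$ be the total variation distance, on the $K(2n,1)$-orbits, between $\lambda$ and the resulting law of $x_{2n}$. Let $b_i$ be the supremum of $e(t,\mu)$ over $1\le t\le2n-iN_1$ and over the point masses $\mu$ at lattices with $\hgt_t\le M$. Then $b_0\le1$.

Take such a start for some $i\ge1$, and let $t'$ be given by Lemma \ref{lereach}. Define
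$$\mu^\circ=\sum_\Omega\lambda(\Omega)\,\mu_{t'}(\,\cdot\mid\Omega),$$
where $\Omega$ ranges over the $K(t',3M)$-orbits and we use $\lambda(\,\cdot\mid\Omega)$ if $\mu_{t'}(\Omega)=0$. This measure agrees with $\lambda$ on these orbits. So $D(\mu^\circ;K(t',3M))=0$, and $\hgt_{t'}$ has the same law under $\mu^\circ$ as under $\lambda$.

Apply Theorem \ref{thbalance} to the walk started from $\mu^\circ$, with $t_1=2n$ and $W=4C_1n/M$. We have $W_0\le W\le M$ for large $n$. Together with Pinsker's inequality this gives
$$e(t',\mu^\circ)^2\le CM\log p\cdot\exp\Big(-\frac{M^2}{8C_1n}\Big)\le Ce^{-cQ}.$$

By Pinsker's inequality and Lemma \ref{lereach}, $\mu_{t'}-\mu^\circ=\nu^+-\nu^-$ for nonnegative measures $\nu^+\le\mu_{t'}$ and $\nu^-\le\mu^\circ$ that have the same mass, at most $1/8$. By Lemmas \ref{letail} and \ref{leunif}, both give mass at most $C\alpha^{M/2}$ to heights above $M$. The final law depends linearly on the law at time $t'$, and $t'\le2n-(i-1)N_1$. Integrating over the starting lattices against $\nu^+$ and $\nu^-$, we obtain
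$$b_i\le\tfrac14b_{i-1}+Ce^{-cQ}.$$
Take $i=\lfloor(2n-1)/N_1\rfloor\ge cQn^{-\epsilon/2}$. Then
$$b_i\le4^{-i}+Ce^{-cQ}\le C\exp(-Qn^{-\epsilon}).$$
This covers the start $x_1$ in (\ref{eqnul}). By Lemma \ref{leunif},
$$\lambda\{\hgt_{2n}\ge2r\}=\sum_{j\ge r}(p+1)(1-1/p)p^{-2j}=p^{1-2r},$$
and Theorem \ref{thmodp} follows.\qed


\section{Extension to characteristic zero and to symmetric matrices}\label{sext}

\subsection{Symmetric Toeplitz matrices}

\begin{lemma}\label{lesym}
Let the defining entries of an $n\times n$ Toeplitz, Hankel or symmetric Toeplitz matrix $S$ over $\F$ be independent, each taking every value with probability at most $\alpha$. Then for every $\epsilon>0$
$$\Prob\{\det S=0\}\le\frac2p+C\exp\Big(-\frac{c\,n^{1/3-\epsilon}}{(\log p)^{2/3}}\Big),$$
where $C$ and $c$ depend only on $\alpha$ and $\epsilon$.
\end{lemma}

\begin{proof}
Theorem \ref{thmodp} with $F=I$ covers Toeplitz and Hankel matrices. Let $S=(\tau_{|i-j|})$ and $n\ge3$. Define a linear functional on Laurent polynomials by $\mathcal L(z^j)=\tau_{|j|}$. Identifying vectors with polynomials of degree less than $n$, we have $w^TSv=\mathcal L(v(z)w(1/z))$.

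The matrix $S$ commutes with the reversal of coordinates, and $p$ is odd. So this bilinear form is the orthogonal sum of its restrictions to the two eigenspaces of the reversal. Each eigenspace consists of the polynomials
$$\pi(z)z^{d-1}P(z+1/z),\qquad\deg P<d=(n+1-\deg\pi)/2,$$
where $\pi\in\{1,1-z^2\}$ for odd $n$ and $\pi\in\{1+z,1-z\}$ for even $n$. In the monomial basis for $P$, the restriction has the matrix $H_d({\bf h})$ with
$$h_j=\mathcal L\big(\pi(z)\pi(1/z)(z+1/z)^{j-1}\big).$$
Here $h_j$ is $\pm1$ or $\pm2$ times $\tau_{j-1+\deg\pi}$, plus a fixed linear combination of the earlier $\tau_i$. Condition on the $\tau_i$ with $i<\deg\pi$ and apply Theorem \ref{thmodp}. Then add the two probabilities.
\end{proof}

\subsection{Proofs of Theorem \ref{thmain} and Corollary \ref{cogenp}}

\begin{proof}[Proof of Theorem \ref{thmain}]
Choose two values $a\ne b$ of $\xi$ and a number $\alpha\in[1/2,1)$ such that both values have probability at least $1-\alpha$. Let $\mathcal R$ be the ring generated over $\mathbb Z$ by the values of $\xi$. For every large $n$ we find a prime $p$ and a homomorphism $\mathcal R\to\F$ that separates $a$ and $b$, with
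$$n^{1/5}\le\log p\le n^{1/5}+1 .$$

If $\mathcal R=\mathbb Z$, this follows from Bertrand's postulate. If $\xi$ takes finitely many values, we use a standard reduction (cf. \cite{VWW11}). By the Nullstellensatz, the ring $\mathcal R[1/(a-b)]$ has a homomorphism into a number field. Its image is integral at all but finitely many prime ideals. By the prime ideal theorem there are prime ideals of degree one whose norms lie in the required range.

The reduction of $A+T$ satisfies the assumptions of Lemma \ref{lesym} and is singular whenever $A+T$ is. Apply that lemma with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cogenp}]
For part (i) apply Theorem \ref{thmain}, with $\epsilon/2$, to every leading block of size at least $k$, and sum the bounds.

In part (ii) every residue modulo every odd prime has probability at most $\lceil|\Delta|/3\rceil/|\Delta|\le1/2$. So the constant in part (i) does not depend on $\Delta$. We may assume that $|\Delta|\ge3$. Take $\epsilon=0.01$ and $k=\lceil(\log|\Delta|)^{11/2}\rceil$. Some block of size at least $k$ is singular with probability at most $C/|\Delta|$. The determinant of the block of size $i<k$ is a nonzero polynomial of degree $i$ in the entries, and so it vanishes with probability at most $i/|\Delta|$. These bounds sum to at most $k^2/|\Delta|$.
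\end{proof}


\section{Related work, our progress, and further study}\label{srel}

The study of singular random sign matrices began with Koml\'os \cite{K67}. Exponential bounds are due to Kahn, Koml\'os and Szemer\'edi \cite{KKS95} and the sharp rate to Tikhomirov \cite{T20}. Random circulant matrices can be handled through their explicit eigenvalues \cite{M09}, which Toeplitz matrices lack. The smoothed analysis of structured matrices was proposed in \cite{SST06}; see \cite[Section 3]{PQZ12} on the Gaussian Toeplitz case and \cite{M26} on the banded case. The rank distributions of \cite{D60} and \cite{KL96} require entries that are uniform on the whole field. For a fixed finite sampling set they give at best a constant bound on the singularity probability. Theorem \ref{thmodp} removes that requirement.

Our walk is a function field analogue of the walks used to study Diophantine approximation on real Cantor sets. See Simmons and Weiss \cite{SW19}, who built on Benoist and Quint \cite{BQ11}, and also Khalil and L\"uthi \cite{KL23} and B\'enard, He and Zhang \cite{BHZ24}. We use no theorems of these papers, but we borrow several ideas. Inequality (\ref{eqneigh}) is an entropy form of the multislicing of B\'enard and He \cite{BH24}. The quantity $I_t(m)$ is a finite precision version of Furstenberg's entropy \cite{F63}. Extracting structure from independence in two bases goes back to the Kac--Bernstein theorem \cite{K39}. Our technical novelties are the balance of Theorem \ref{thbalance}, which loses no additive term in any step, and the inequality of Theorem \ref{thlayer}, which depends on $p$ only logarithmically.

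Three problems remain open.
\begin{itemize}
\item We expect the singularity probability to be exponentially small. Our exponent $1/5$ comes from balancing the parameters in Sections \ref{sproof} and \ref{sext}.
\item Our reduction modulo $p$ does not cover general distributions with infinitely many noninteger values.
\item Nonsingularity gives no useful bound on the condition number. The numerical applications in \cite{PQZ12} call for a polynomial bound for random sign Toeplitz matrices, and we do not prove one.
\end{itemize}


\end{document}
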